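# On rates and efficiency in the estimation of cross-information quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local powers of rank tests and the asymptotic variances of R-estimators depend on a cross-information quantity $\mathcal J(g)=\int_0^1\varphi(u)\varphi_g(u)\,du$, where $\varphi$ is the score in use and $\varphi_g$ that of the unknown density $g$. Cassart, Hallin and Paindaveine gave a general consistent estimator, and left open the questions of rates, limit distributions and optimality. We address these questions through an explicit estimator built from exact scores and spacings. Of $g$ we require finite Fisher information only. For location and scale problems, the estimator is minimax over Fisher information balls within a factor of order $(\log n)^{1/2}$ for every square-integrable score. It is minimax within a constant factor for scores that are regular near $0$ and $1$, however rough they are elsewhere. Among the latter scores, we characterize those that allow the root-$n$ rate, and prove asymptotic normality and efficiency for all of them. They include the normal and log-rank scores. The upper bounds in probability extend to estimated residuals, given contiguity and a discretized root-$n$ consistent estimator. So does efficiency, under a further condition that holds in linear regression.

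*AMS subject classifications:* 62G05, 62G20, 62G30.

*Keywords and phrases:* R-estimation, cross-information, minimax rate, efficiency, spacings, Hardy's inequality.

## 1. Introduction

### 1.1. The slope of a rank statistic

Hodges and Lehmann [14] obtained estimators by inverting rank tests. The extension of their method to regression rests on the asymptotic linearity theorems of Jurečková [15] and Koul [18]: near the true parameter value, a rank statistic behaves like a linear function of the parameter. The slope of that function depends on the error density. It has to be estimated whenever one wants a standard error or a one-step R-estimator. This paper asks how accurately that can be done.

### 1.2. Cross-information quantities

Let $v:\mathbb R\to\mathbb R$ be a known, locally Lipschitz function. It describes the infinitesimal action $z\mapsto z+tv(z)$ of a parameter on a residual. Thus $v\equiv1$ for location and regression, and $v(z)=z$ for scale. Let $\mathcal F_v$ be the class of densities $g$ such that $vg$ has a locally absolutely continuous version vanishing at $\pm\infty$, and
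$$\mathcal I(g):=\int_{\{g>0\}}\frac{((vg)')^2}{g}<\infty .$$
For $v\equiv1$, these are all densities with finite Fisher information. Their supports need not be intervals. With $G$ the distribution function of $g$, and $\varphi\in L^2(0,1)$, put
$$\varphi_g:=-\frac{(vg)'}{g}\circ G^{-1},\qquad \mathcal J(g):=\int_0^1\varphi\,\varphi_g,\qquad d(u):=-\int_0^u\varphi_g . \tag{1.1}$$

The function $(vg)'$ vanishes almost everywhere on $\{g=0\}$ and is integrable. Hence
$$d\circ G=vg,\qquad d(0)=d(1)=0,\qquad \int_0^1(d')^2=\mathcal I(g). \tag{1.2}$$
Moreover, $d(G(z))=0$ whenever $v(z)=0$, since $g$ otherwise would not be integrable near $z$. For $v\equiv1$, $d$ is the density-quantile function of Parzen [24].

### 1.3. Estimation of cross-information quantities

Four lines of earlier work bear on the problem.

(a) *General methods.* Extending Hallin, Oja and Paindaveine [13], Cassart, Hallin and Paindaveine [4] recover the slope from the sign change of a scalar product of rank statistics. Their Proposition 2.1 gives an $o_{\mathrm P}(1)$ error. Their concluding section points to the absence of results on rates, limit laws and optimality. The recent account of one-step R-estimation by Fortunati [9] likewise relies on consistency alone.

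(b) *Second-order linearity.* Limit laws for the slope of Wilcoxon statistics follow from Jurečková [16] and Omelka [23]. Puri and Wu [25] and Kersting [17] treat signed-rank statistics with other scores, under regularity conditions. These results describe particular statistics and do not provide lower bounds.

(c) *Window estimators.* For these, see Schweder [26], Cheng and Serfling [5], and Koul, Sievers and McKean [19]. For Wilcoxon scores the target is $\int g^2$, and an optimality theory exists (Bickel and Ritov [2]; Laurent [21]; Giné and Nickl [10]). It yields efficiency for bounded densities of Sobolev smoothness above $1/4$, which is less than we assume. We claim nothing new for that score with directly observed data.

(d) *Spacings.* Hájek [11] used reciprocal spacings to estimate score functions. Van Es [8] studied spacings estimators of integral functionals of a density.

We combine reciprocal spacings with exact scores. The outcome is a finite-sample risk bound for every $\varphi\in L^2$ and every $g\in\mathcal F_v$. For location and scale, we also prove a minimax lower bound for every $\varphi\in L^2$. The two bounds differ by a factor of order at most $(\log n)^{1/2}$, and they match under a tail condition on $\varphi$. We know of no earlier minimax theory for general scores, nor of an efficiency result for normal or log-rank scores under finite Fisher information alone.

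## 2. Rates and efficiency for cross-information quantities

Suppose first that $Z_1,\dots,Z_n$, $n\ge6$, are i.i.d. with density $g\in\mathcal F_v$. Let $Z_{(1)}\le\dots\le Z_{(n)}$ be their order statistics, and let $N:=n+1$. The exact scores for sample size $N$, and their increments, are
$$a(k):=\mathrm E\,\varphi(U_{k:N}),\qquad \Delta_k:=a(k+1)-a(k),$$
where $U_{k:N}$ is the $k$th smallest of $N$ independent uniform variables. For $k=1,\dots,n$, set
$$\kappa_k:=\min(k,N-k),\qquad q_k:=4+\lceil\kappa_k^{1/3}\rceil,$$
$$l_k:=\max(1,k-q_k),\qquad r_k:=\min(n,k+q_k),\qquad m_k:=r_k-l_k .$$
Our estimator is
$$\widehat{\mathcal J}^{(n)}:=\sum_{k=1}^n\Delta_k\hat d_k,\qquad 
\hat d_k:=\frac{m_k-1}{n}\Big(\int_{Z_{(l_k)}}^{Z_{(r_k)}}\frac{dz}{v(z)}\Big)^{-1}. \tag{2.1}$$
We put $\hat d_k:=0$ if the interval of integration is a single point or contains a zero of $v$. For $v\equiv1$, the integral is just the spacing $Z_{(r_k)}-Z_{(l_k)}$. The windows $[l_k,r_k]$ depend neither on $\varphi$ nor on $g$.

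Write $\bar u:=\min(u,1-u)$, and let $\|\cdot\|$ denote the Lebesgue $L^2$ norm. Define
$$\|\psi\|_*^2:=\sup_{0<t<1/2}\ t\int_t^{1-t}(\psi')^2,$$
with $\|\psi\|_*=\infty$ if $\psi$ has no locally absolutely continuous version. The difficulty of the problem will be measured by
$$\rho_n(\varphi):=\inf_\psi\big\{\|\varphi-\psi\|+n^{-1/2}\|\psi\|_*\big\}.$$
With $b_{n,k}(u):=\binom nk u^k(1-u)^{n-k}$, we also need
$$D_n\varphi:=\sum_{k=0}^n a(k+1)\,b_{n,k},\qquad \beta_n(\varphi):=\|D_n\varphi-\varphi\| .$$
The operator $D_n$ is known as the Bernstein–Durrmeyer operator. Both $\rho_n$ and $\beta_n$ are seminorms.

**Proposition 2.1.** *There are absolute constants $c,C>0$ such that the following holds for all $\varphi\in L^2(0,1)$ and $n\ge6$.*

*(i) For every $g\in\mathcal F_v$,*
$$\mathrm E_g\big(\widehat{\mathcal J}^{(n)}-\mathcal J(g)\big)^2\le C\,\mathcal I(g)\,\big(\rho_n(\varphi)+\beta_n(\varphi)\big)^2 .$$
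*Moreover, $\beta_n(\varphi)\le C(\log n)^{1/2}\rho_n(\varphi)$, and $\rho_n(\varphi)+\beta_n(\varphi)\to0$ as $n\to\infty$.*

*(ii) Let $v\equiv1$ or $v(z)=z$. For every $L>0$ and every estimator $T$ based on $Z_1,\dots,Z_n$,*
$$\sup_{g\in\mathcal F_v:\ \mathcal I(g)\le L}\mathrm P_g\big[\,|T-\mathcal J(g)|\ge cL^{1/2}\rho_n(\varphi)\big]\ge\tfrac14 .$$

The logarithmic gap disappears under the next assumption. It is a variant of a condition familiar from Edgeworth expansions for rank statistics (Albers, Bickel and van Zwet [1]), and it places no restriction on $\varphi$ away from the endpoints.

**Assumption (T).** For some $\varepsilon\in(0,1/8]$ and $C_0<\infty$, $\varphi$ is twice continuously differentiable on $\{0<\bar u\le2\varepsilon\}$, and satisfies there
$$\bar u^2|\varphi''(u)|\le C_0\,s(u),\qquad\text{where } s(u):=1+\bar u|\varphi'(u)| .$$

For $t<\varepsilon/4$, let $\omega(t)^2:=\sup_{|h|\le t}\int_{\bar u\ge\varepsilon/2}(\varphi(u+h)-\varphi(u))^2du$.

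**Proposition 2.2.** *Let $\varphi\in L^2(0,1)$ be nonconstant and satisfy Assumption (T). As $n\to\infty$, both $\rho_n(\varphi)$ and $\rho_n(\varphi)+\beta_n(\varphi)$ are of the exact order of*
$$\gamma_n:=\omega(n^{-1/2})+n^{-1/2}\sup_{1/n\le\bar u\le\varepsilon}s(u)+\Big(\int_{\bar u\le1/n}s^2\Big)^{1/2}.$$
*Consequently, for $v\equiv1$ and for $v(z)=z$, the minimax root mean squared error over $\{\mathcal I(g)\le L\}$ has exact order $L^{1/2}\gamma_n$, and $\widehat{\mathcal J}^{(n)}$ attains it.*

Evaluating $\gamma_n$ gives the following rates, where $\Phi$ is the standard normal distribution function.

| Score $\varphi(u)$ | Minimax rate |
|---|---|
| $u$, $\ \Phi^{-1}(u)$, $\ \Phi^{-1}(u)^2$, $\ -\log(1-u)$ | $n^{-1/2}$ |
| $\Phi^{-1}(u)^p$, integer $p\ge3$ | $n^{-1/2}(\log n)^{p/2-1}$ |
| $u^{-b}$, $\ 0<b<1/2$ | $n^{b-1/2}$ |
| $\operatorname{sign}(2u-1)$ | $n^{-1/4}$ |

We turn to limit distributions. When $\|\varphi\|_*<\infty$, define
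$$\Psi_g(u):=\varphi'(u)d(u)+\int_{1/2}^u\varphi'd'-c_g, \tag{2.2}$$
where the constant $c_g$ makes $\int_0^1\Psi_g=0$. By Hardy's inequality (A.2) below, $\Psi_g\in L^2$ for every $g\in\mathcal F_v$.

**Proposition 2.3.** *(i) Suppose that $\|\varphi\|_*<\infty$ and $\beta_n(\varphi)=O(n^{-1/2})$. Under (T) the first condition implies the second, and both hold if $\int\bar u(\varphi')^2<\infty$. Then, for every $g\in\mathcal F_v$,*
$$n\,\mathrm E_g\Big(\widehat{\mathcal J}^{(n)}-\mathcal J(g)-\frac1n\sum_{i=1}^n\Psi_g(G(Z_i))\Big)^2\to0 .$$
*Hence $n^{1/2}(\widehat{\mathcal J}^{(n)}-\mathcal J(g))$ is asymptotically $\mathcal N(0,\|\Psi_g\|^2)$. Moreover, $\Psi_g\circ G$ is the efficient influence function of $\mathcal J$ relative to the paths $g(1+t\,h\circ G)$, with $h\in C_c^\infty(0,1)$ and $\int h=0$. Thus $\widehat{\mathcal J}^{(n)}$ is asymptotically efficient.*

*(ii) Let $\varphi\in L^2(0,1)$, and let $v\equiv1$ or $v(z)=z$. If some sequence of estimators has error $O_{\mathrm P}(n^{-1/2})$ uniformly over a ball $\{\mathcal I(g)\le L\}$, $L>0$, then $\|\varphi\|_*<\infty$.*

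Under (T), for location and scale, the condition $\|\varphi\|_*<\infty$ is therefore necessary and sufficient for uniform root-$n$ estimation. Whenever it holds, (2.1) is efficient at every $g$.

Finally, consider the setting of [4]. A model $\{\mathrm P^{(n)}_{\vartheta;g}\}$, with $\vartheta$ in an open set $\Theta\subset\mathbb R^p$, comes with residuals $Z_1^{(n)}(\vartheta),\dots,Z_n^{(n)}(\vartheta)$ that are i.i.d. with density $g$ under $\mathrm P^{(n)}_{\vartheta;g}$. Let $\widehat{\mathcal J}^{(n)}(\vartheta)$ be (2.1) computed from these residuals. Fix $\vartheta$ and $g\in\mathcal F_v$. Call a deterministic sequence $\vartheta_n$ *local* if $\vartheta_n-\vartheta=O(n^{-1/2})$. Stochastic orders below refer to $\mathrm P^{(n)}_{\vartheta;g}$.

**Assumption (R).** For every local sequence, $\mathrm P^{(n)}_{\vartheta;g}$ is contiguous to $\mathrm P^{(n)}_{\vartheta_n;g}$. A root-$n$ consistent estimator $\hat\vartheta_\#$ is given, discretized so as to take its values in $c_1n^{-1/2}\mathbb Z^p\cap\Theta$ for some $c_1>0$.

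**Assumption (S).** For every local sequence and every $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi'vg=0$,
$$n^{-1/2}\sum_{i=1}^n\big[\chi(Z_i^{(n)}(\vartheta_n))-\chi(Z_i^{(n)}(\vartheta))\big]=o_{\mathrm P}(1).$$

**Proposition 2.4.** *Under Assumption (R), for every $\varphi\in L^2(0,1)$,*
$$\widehat{\mathcal J}^{(n)}(\hat\vartheta_\#)=\mathcal J(g)+O_{\mathrm P}\big(\rho_n(\varphi)+\beta_n(\varphi)\big).$$
*If Assumption (S) also holds and $\varphi$ satisfies the conditions of Proposition 2.3(i), then*
$$n^{1/2}\big(\widehat{\mathcal J}^{(n)}(\hat\vartheta_\#)-\mathcal J(g)\big)=n^{-1/2}\sum_{i=1}^n\Psi_g\big(G(Z_i^{(n)}(\vartheta))\big)+o_{\mathrm P}(1).$$
*The efficiency bound for directly observed errors is then attained.*

For example, take linear regression, with $v\equiv1$ and $Z_i^{(n)}(\vartheta)=Y_i-x_i^\top\vartheta$. Let the design be deterministic, with $\sum|x_i|^2=O(n)$ and $\max|x_i|=o(n^{1/2})$. Contiguity is then classical (Hájek and Šidák [12], Chapter VI). By Taylor's formula, the expression in (S) equals
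$$-n^{-1/2}(\vartheta_n-\vartheta)^\top\sum_i x_i\,\chi'(Z_i^{(n)}(\vartheta))+O(n^{-1/2}).$$
This is $O_{\mathrm P}(n^{-1/2})$ because the summands are independent and centered. So (S) holds.

## 3. Conclusion

For quantities of the form (1.1), the consistency statement of [4] can be replaced by an explicit rate for every square-integrable score. For location and scale, that rate is optimal under (T). For the Wilcoxon, normal and log-rank scores, among others, one also obtains an efficient normal limit. None of this requires more of $g$ than finite Fisher information.

Two limitations should be noted. First, our results concern the estimator (2.1), not the one in [4], and the two sets of assumptions are not nested. We do not use asymptotic linearity, nor the nondegeneracy conditions that [4] imposes on the rank statistic and the preliminary estimator. We do use contiguity and the form (1.1), whereas [4] allows an abstractly defined slope. Second, for scores violating (T), we have determined the minimax rate only within a factor of order $(\log n)^{1/2}$.

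## Appendix A: Proof of Proposition 2.1

In this appendix, $\lesssim$ and $\asymp$ involve absolute constants. For a random variable $X$, let $\|X\|_p:=(\mathrm E|X|^p)^{1/p}$. Put $u_k:=k/N$, so that $\bar u_k=\kappa_k/N$. Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square-integrable derivative.

### A.1. Analytic tools

Let $t_j:=2^{j-1}$ for $j\le0$ and $t_j:=1-2^{-j-1}$ for $j\ge0$. Let $I_j:=[t_j,t_{j+1}]$, $j\in\mathbb Z$, and write $\|\cdot\|_{I_j}$ for the norm of $L^2(I_j)$. On $I_j$ we have $|I_j|\le\bar u\le2|I_j|$. In particular $\int_{I_j}|\psi'|\le\|\psi\|_*$, so $\|\psi\|_*<\infty$ implies $\psi(u)=O(\log(1/\bar u))$.

For a measure $\mu$ on $(0,1)$, put $[\mu]:=\sup_{t>0}t\,\mu\{\bar u\ge t\}$. Then $\|\psi\|_*^2=[(\psi')^2du]$, and
$$\int\min(1,\bar u^2/t^2)\,d\mu=\int_0^t\frac{2y}{t^2}\,\mu\{\bar u\ge y\}\,dy\le\frac{2[\mu]}t. \tag{A.1}$$
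Muckenhoupt's form of Hardy's inequality [22] and its adjoint, applied to each half of $(0,1)$, state that
$$\int\delta^2d\mu\le4[\mu]\,\|\delta'\|^2\quad(\delta\in H_0^1),\qquad 
\Big\|\int_{1/2}^{\,\cdot}wf\Big\|^2\le4[w^2du]\,\|f\|^2\quad(f\in L^2). \tag{A.2}$$

The orthonormal Legendre polynomials $P_k$ on $(0,1)$ satisfy $-(u(1-u)P_k')'=k(k+1)P_k$. By Derriennic [6], $D_n$ is self-adjoint and $D_nP_k=\lambda_{n,k}P_k$, with
$$\lambda_{n,k}=\prod_{i=1}^k\frac{n+1-i}{n+1+i}.$$
Hence $0\le1-\lambda_{n,k}\le\min(1,k(k+1)/n)$. Parseval's identity, and Bessel's inequality for the $P_k'$ with weight $u(1-u)$, give
$$\beta_n(\psi)\le\|\psi\|,\qquad \beta_n(\psi)^2\le\frac1n\int\bar u(\psi')^2,\qquad \beta_n(\psi)\le\frac1n\big\|(u(1-u)\psi')'\big\| . \tag{A.3}$$
The second bound is for locally absolutely continuous $\psi$, and the third for $\psi\in C^2[0,1]$.

The seminorms $\rho_n$ and $\beta_n$ are bounded by $\|\cdot\|$ and tend to zero on polynomials. They therefore tend to zero on $L^2$.

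Given $\psi$ with $\|\psi\|_*<\infty$, let $\tilde\psi$ be continuous, equal to $\psi$ on $\{\bar u\ge1/n\}$, and constant on each of the two remaining intervals. By (A.2), $\|\psi-\tilde\psi\|\lesssim n^{-1/2}\|\psi\|_*$. Summing over the $I_j$ gives $\int\bar u(\tilde\psi')^2\lesssim\|\psi\|_*^2\log n$. With (A.3), this proves $\beta_n(\varphi)\lesssim(\log n)^{1/2}\rho_n(\varphi)$.

### A.2. The score increments

Let $\mu_n$ put mass $\Delta_k^2$ at $u_k$, $k=1,\dots,n$, and define
$$\alpha_n^2:=[\mu_n]=\frac1N\max_{j\ge1}\ j\sum_{\kappa_k\ge j}\Delta_k^2 .$$

**Lemma A.1.** $\alpha_n\lesssim\rho_n(\varphi)$.

*Proof.* Since $\alpha_n$ is a seminorm in $\varphi$, it suffices to prove $\alpha_n\lesssim\|\varphi\|$ and $\alpha_n\lesssim n^{-1/2}\|\varphi\|_*$. The density of $U_{k+1:N}$ is $Nb_{n,k}$. Hence
$$\Delta_k=-\int\varphi\, b_{N,k}',\qquad b_{N,k}'(u)=b_{N,k}(u)\frac{k-Nu}{u(1-u)},\qquad \int\frac{b_{N,k}}{u(1-u)}=\frac N{k(N-k)}\le\frac2{\kappa_k}.$$
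By Cauchy–Schwarz,
$$\sum_k\kappa_k\Delta_k^2\le2\int\varphi^2\sum_kb_{N,k}\frac{(k-Nu)^2}{u(1-u)}\le2N\|\varphi\|^2,$$
which gives the first bound.

If $\|\varphi\|_*<\infty$, integration by parts gives $\Delta_k=\int\varphi'b_{N,k}$. Thus $\Delta_k^2\le2\kappa_k^{-1}\int(\varphi')^2\bar u\,b_{N,k}$. For $X$ binomial $(N,u)$ and $\kappa:=\min(X,N-X)$, we have
$$\mathrm E\big[\kappa^{-1}1\{\kappa\ge j\}\big]\le\min\big(4/(N\bar u),\ N\bar u/j^2\big).$$
Here the first bound comes from $\mathrm E(X+1)^{-1}\le1/(Nu)$ and symmetry, and the second from Markov's inequality. By (A.1),
$$\sum_{\kappa_k\ge j}\Delta_k^2\lesssim\frac1N\int(\varphi')^2\min\big(1,(N\bar u/j)^2\big)\lesssim\frac{\|\varphi\|_*^2}j. \qquad\square$$

The set $\{k:2^i\le\kappa_k<2^{i+1}\}$ has at most $2^{i+1}$ elements, and $\sum\Delta_k^2\le N\alpha_n^22^{-i}$ over it. Summing over $i$ yields
$$\sum_k\kappa_k^{2/3}\Delta_k^2\lesssim N\alpha_n^2,\qquad \sum_k\kappa_k^{1/3}|\Delta_k|\lesssim N^{5/6}\alpha_n. \tag{A.4}$$

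### A.3. The upper bound

Let $U_i:=G(Z_i)$, with order statistics $U_{(k)}$, and put $U_{(0)}:=0$, $U_{(N)}:=1$. By (1.2),
$$U_{(r_k)}-U_{(l_k)}=\int_{Z_{(l_k)}}^{Z_{(r_k)}}d(G(z))\,\frac{dz}{v(z)}$$
when $v$ has no zero on the interval. The mean value theorem then gives
$$\hat d_k=d_k^*W_k,\qquad W_k:=\frac{m_k-1}{n(U_{(r_k)}-U_{(l_k)})},$$
where $d_k^*$ is a value taken by $d$ on $[U_{(l_k)},U_{(r_k)}]$. If $v$ has a zero on the interval, the same is true with $d_k^*=0$.

Put $T_n:=\sum_k\Delta_kd(U_{(k)})$ and $\nu(u):=\#\{i:U_i\le u\}$. Since $d(U_{(k)})=\int\varphi_g1\{\nu\ge k\}$ and $\int\varphi_g=0$,
$$T_n=\int\varphi_g(u)\,a(\nu(u)+1)\,du,\qquad \mathrm ET_n=\int\varphi_g\,D_n\varphi .$$
Therefore
$$\widehat{\mathcal J}^{(n)}-\mathcal J(g)=\int\varphi_g(D_n\varphi-\varphi)+L_n+R_n, \tag{A.5}$$
where
$$L_n:=T_n-\mathrm ET_n+\sum_k\Delta_kd(u_k)(W_k-1),$$
$$R_n:=\sum_k\Delta_k\big[d_k^*-d(U_{(k)})+(d_k^*-d(u_k))(W_k-1)\big].$$
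Note that $L_n$ is defined for any $d\in H_0^1$ and is bilinear in $(\varphi,d)$.

We record some properties of the windows. We have $5\le m_k\asymp\kappa_k^{1/3}$, and $\kappa_j\asymp\kappa_k$ whenever $l_k\le j\le r_k$. So each $j$ lies in $\lesssim\kappa_j^{1/3}$ windows, and window $k$ meets $\lesssim\kappa_k^{1/3}$ other windows.

Represent the spacings as $U_{(j+1)}-U_{(j)}=E_j/\Gamma$. Here $E_0,\dots,E_n$ are independent standard exponential variables, and their sum $\Gamma$ is independent of $\mathbf U:=(U_{(1)},\dots,U_{(n)})$. Put $\Gamma_k:=\sum_{l_k\le j<r_k}E_j$ and $V_k:=(m_k-1)/\Gamma_k$. Since $\mathrm E\Gamma^{-1}=1/n$,
$$W_k=\mathrm E[V_k\mid\mathbf U],\qquad N(U_{(j+1)}-U_{(j)})=\mathrm E[E_j\mid\mathbf U]. \tag{A.6}$$
Gamma moments and Jensen's inequality give $\mathrm EV_k=1$ and
$$\|W_k-1\|_4\le\|V_k-1\|_4\lesssim\kappa_k^{-1/6},\quad \|U_{(r_k)}-U_{(l_k)}\|_4\lesssim\frac{\kappa_k^{1/3}}N,\quad \|U_{(k)}-u_k\|_4\lesssim\frac{\kappa_k^{1/2}}N. \tag{A.7}$$
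If each $X_k$ is a centered function of $(E_j)_{l_k\le j<r_k}$, the overlap count gives
$$\operatorname{Var}\sum_kX_k\lesssim\sum_k\kappa_k^{1/3}\,\mathrm EX_k^2. \tag{A.8}$$

**Lemma A.2.** *For every $d\in H^1_0$, $\|L_n\|_2\lesssim\alpha_n\|d'\|$.*

*Proof.* By (A.6)–(A.8) and (A.2), the sum in $L_n$ is centered and has variance $\lesssim\int d^2d\mu_n\lesssim\alpha_n^2\|d'\|^2$.

Let $\tilde T_n$ be $T_n$ with $U_1$ replaced by $1/2$, and let $\tilde\nu(u):=\#\{i\ge2:U_i\le u\}$. The Efron–Stein inequality ([3], Theorem 3.1) and symmetry give $\operatorname{Var}T_n\le n\mathrm E(T_n-\tilde T_n)^2$. Moreover,
$$T_n-\tilde T_n=\int_{1/2}^{U_1}d'(u)\,\Delta_{\tilde\nu(u)+1}\,du .$$
Put $w(u)^2:=\mathrm E\Delta_{\tilde\nu(u)+1}^2=\sum_k\Delta_k^2b_{n-1,k-1}(u)$. Minkowski's inequality, conditionally on $U_1$, and (A.2) yield
$$\operatorname{Var}T_n\le n\Big\|\int_{1/2}^{\,\cdot}w|d'|\Big\|^2\le4n[w^2du]\,\|d'\|^2 .$$
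Now $U_{(k)}$ has density $nb_{n-1,k-1}$, and $\mathrm E\bar U_{(k)}^2\le2\bar u_k^2$. By Markov's inequality and (A.1),
$$t\int_{\bar u\ge t}w^2=\frac tn\sum_k\Delta_k^2\,\mathrm P[\bar U_{(k)}\ge t]\le\frac{2t}n\int\min(1,\bar u^2/t^2)\,d\mu_n\le\frac{4\alpha_n^2}n. \qquad\square$$

**Lemma A.3.** *For every decomposition $d'=f_1+f_2$,*
$$\|R_n\|_2\lesssim\alpha_n\big(\|f_1\|+n^{-1/6}\sup|f_2|\big).$$

*Proof.* Let $H_k$ be the smallest interval containing $U_{(l_k)}$, $U_{(r_k)}$ and $[u_{k-1},u_k]$. By (A.7), its length has $L^4$ norm $\lesssim\kappa_k^{1/2}/N$. We have $|R_n|\le R'(d')+R''(d')$, where
$$R'(f):=\sum_k|\Delta_k|\int_{U_{(l_k)}}^{U_{(r_k)}}|f|,\qquad R''(f):=\sum_k|\Delta_k|\,|W_k-1|\int_{H_k}|f| .$$
Both are subadditive in $f$. By (A.7), both have $L^2$ norm $\lesssim N^{-1}\sup|f|\sum_k\kappa_k^{1/3}|\Delta_k|$. In view of (A.4), this takes care of $f_2$.

For $f=f_1$, put $A_j:=\sum_{k:\,l_k\le j<r_k}|\Delta_k|$. Cauchy–Schwarz gives $R'(f)^2\le\|f\|^2\sum_jA_j^2(U_{(j+1)}-U_{(j)})$. The overlap counts give $\sum_jA_j^2\lesssim\sum_k\kappa_k^{2/3}\Delta_k^2$. Hence $\|R'(f)\|_2\lesssim\alpha_n\|f\|$ by (A.4).

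Next, let $M_k$ be the infimum over $[u_{k-1},u_k]$ of the uncentered Hardy–Littlewood maximal function of $f$. Then $\int_{H_k}|f|\le|H_k|M_k$, and the $L^2$ maximal inequality gives $\sum_kM_k^2\lesssim N\|f\|^2$. By (A.7), Cauchy–Schwarz and (A.4),
$$\|R''(f)\|_2\lesssim\frac1N\sum_k|\Delta_k|\,\kappa_k^{1/3}M_k\lesssim\alpha_n\|f\|. \qquad\square$$

The first term of (A.5) is at most $\mathcal I(g)^{1/2}\beta_n(\varphi)$ in absolute value. Lemmas A.1–A.3, with $f_2=0$, complete the proof of part (i).

### A.4. The lower bound

We use Le Cam's two-point method. The least favorable direction is found by duality, in the spirit of Donoho and Liu [7]. It is enough to treat $v\equiv1$. Indeed, $Z\mapsto e^Z$ carries the location model into the scale model and preserves $\varphi_g$. We may also assume $\rho_n(\varphi)>0$.

*Step 1: a direction.* On the functions $\delta\in H_0^1$ with compact support in $(0,1)$, consider the norm
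$$\max\Big(\|\delta'\|,\ n^{1/2}\sum_j|I_j|^{-1/2}\|\delta\|_{I_j}\Big).$$
Let $\rho'$ be the corresponding norm of the functional $\delta\mapsto\int\varphi\delta'$. Apply the Hahn–Banach theorem through the embedding $\delta\mapsto(\delta',\delta)$. It provides functions $r$ and $q$ such that $\int\varphi\delta'=\int r\delta'+\int q\delta$ for all such $\delta$, and
$$\|r\|+n^{-1/2}\sup_j|I_j|^{1/2}\|q\|_{I_j}\le\rho' .$$
The function $\psi:=\varphi-r$ has weak derivative $-q$. Summing a geometric series gives $\|\psi\|_*\lesssim\sup_j|I_j|^{1/2}\|q\|_{I_j}$. Hence $\rho_n(\varphi)\lesssim\rho'$. Fix $\delta$ in the unit ball with $|\int\varphi\delta'|\gtrsim\rho_n(\varphi)$.

Let $\chi_j$ be continuous and linear on each $I_i$, with $\chi_j(t_i)=1\{i=j\}$. These functions sum to one. Put
$$\delta_j:=\chi_j\delta,\qquad B_j:=[t_{j-2},t_{j+2}],\qquad p_j:=|B_j|,\qquad y_j:=p_j^{-1/2}\|\delta_j\| .$$
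The support of $\delta_j$ is at distance at least $p_j/15$ from the ends of $B_j$. Since $|\chi_j'|\le2/\bar u$, and $\|\delta/\bar u\|\lesssim\|\delta'\|$ by (A.2),
$$\sum_j\|\delta_j'\|^2\lesssim1,\qquad \sum_jy_j\lesssim n^{-1/2}.$$
For at least one residue class of $j$ modulo $4$, the sum over that class satisfies $|\sum_j\int\varphi\delta_j'|\gtrsim\rho_n(\varphi)$. From now on, $j$ ranges over this class. The $B_j$ then tile $(0,1)$, so that $\sum_jp_j=1$.

*Step 2: a template.* Let $e(w):=(w(1-w))^{2/3}$. Then $e\in H_0^1$ and $\ell:=2\int_0^1e^{-1}<\infty$. Let $\eta\in H_0^1$ be supported in $[1/15,14/15]$, with $\|\eta'\|\le1/10$. Then $|\eta|\le e/2$.

Let $f_\eta$ be the density with quantile function $Q_\eta(w):=\int_0^w(e+\eta)^{-1}$. It is supported in $[0,\ell]$, is absolutely continuous on $\mathbb R$, and satisfies $f_\eta\circ Q_\eta=e+\eta$. Thus $4\|(f_\eta^{1/2})'\|^2=\mathcal I(f_\eta)=\|e'+\eta'\|^2\lesssim1$. We claim that
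$$\|f_\eta^{1/2}-f_0^{1/2}\|\lesssim\|\eta\|. \tag{A.9}$$
Let $\tau:=Q_\eta\circ Q_0^{-1}$, extended continuously with slope one outside the support of $f_0$. Then $\sup_z|\tau(z)-z|\le b$ for some $b\lesssim\|\eta\|$. Consequently,
$$|f_\eta^{1/2}(\tau(z))-f_\eta^{1/2}(z)|\le\int_{z-b}^{z+b}|(f_\eta^{1/2})'|,$$
and the right side has $L^2$ norm at most $2b\|(f_\eta^{1/2})'\|\lesssim\|\eta\|$. On the other hand,
$$\|f_\eta^{1/2}\circ\tau-f_0^{1/2}\|^2=\int_0^1\frac{(\sqrt{e+\eta}-\sqrt e)^2}e\lesssim\|\eta\|^2 .$$
This proves (A.9).

*Step 3: two densities.* Put $\theta_j^2:=\|\delta_j'\|^2+n^{1/2}y_j+2^{-|j|}$, so that $\sum_j\theta_j^2\lesssim1$. For a constant $c_2\in(0,1/10]$, let
$$\sigma_j:=\frac{p_j^{1/2}}{\theta_j},\qquad \eta_j(w):=\frac{c_2\,\delta_j(t_{j-2}+p_jw)}{\theta_jp_j^{1/2}} .$$
Then $\|\eta_j'\|=c_2\|\delta_j'\|/\theta_j\le1/10$ and $p_j\|\eta_j\|^2=c_2^2y_j^2/\theta_j^2$. Choose points $z_j$ with $z_{j+4}=z_j+\sigma_j\ell+1$, and define
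$$g_i(z):=\sum_j\frac{p_j}{\sigma_j}\,f_{i\eta_j}\Big(\frac{z-z_j}{\sigma_j}\Big),\qquad i=0,1 .$$
The summands live on separated intervals, in increasing order. Hence $g_0$ and $g_1$ are locally absolutely continuous densities, with $\mathcal I(g_i)=\sum_j\theta_j^2\mathcal I(f_{i\eta_j})\lesssim1$. Their density-quantile functions differ by $c_2\sum_j\delta_j$, so that
$$|\mathcal J(g_1)-\mathcal J(g_0)|\gtrsim c_2\,\rho_n(\varphi).$$
By (A.9),
$$\|g_1^{1/2}-g_0^{1/2}\|^2\lesssim c_2^2\sum_j\frac{y_j^2}{\theta_j^2}\le c_2^2n^{-1/2}\sum_jy_j\lesssim\frac{c_2^2}n .$$
Choose the absolute constant $c_2$ so that the left side is at most $1/(4n)$. The two $n$-fold product laws are then at total variation distance at most $1/2$. Under one of them, any estimator errs by at least $|\mathcal J(g_1)-\mathcal J(g_0)|/2$ with probability at least $1/4$.

Finally, multiplying the observations by $\sigma>0$ divides $\varphi_g$ by $\sigma$ and preserves total variation distances. A suitable $\sigma\asymp L^{-1/2}$ gives part (ii). $\square$

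## Appendix B: Proof of Proposition 2.2

Constants may now depend on $\varphi$ and $\varepsilon$, and $n$ is large.

We first show that $\gamma_n\lesssim\rho_n(\varphi)$. The sequence $n^{1/2}\rho_n(\varphi)$ is nondecreasing, and it is positive because $\varphi$ is not constant. So $n^{-1/2}\lesssim\rho_n(\varphi)$. Take any $\psi$ with $\|\psi\|_*<\infty$. Then $\omega(t)\lesssim\|\varphi-\psi\|+t\|\psi\|_*$, which handles the first term of $\gamma_n$.

Let $I_j$ meet $\{\bar u\le\varepsilon\}$, and put $s_j:=\max_{I_j}s$. By (T), $|s'|\le(1+C_0)s/\bar u$ almost everywhere on $I_j$. Hence $s\asymp s_j$ there.

If $\min_{I_j}s\ge2$, then $\varphi'$ has constant sign on $I_j$ and $|\varphi'|\gtrsim s_j/|I_j|$. In that case the $L^2(I_j)$ distance from $\varphi$ to the constants is $\gtrsim s_j|I_j|^{1/2}$. For $\psi$, Poincaré's inequality bounds the same distance by $|I_j|\,\|\psi'\|_{I_j}\le|I_j|^{1/2}\|\psi\|_*$. If $\min_{I_j}s<2$, then $s_j\lesssim1$. In both cases,
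$$s_j\lesssim1+\|\psi\|_*+|I_j|^{-1/2}\|\varphi-\psi\|_{I_j}.$$
The intervals meeting $\{\bar u\ge1/n\}$ have length at least $1/(2n)$. Those meeting $\{\bar u\le1/n\}$ have total length at most $4/n$. The last two terms of $\gamma_n$ are thus $\lesssim n^{-1/2}(1+\|\psi\|_*)+\|\varphi-\psi\|$. Taking the infimum over $\psi$ gives $\gamma_n\lesssim\rho_n(\varphi)$.

It remains to show that $\rho_n(\varphi)+\beta_n(\varphi)\lesssim\gamma_n$. Let $\chi$ be smooth, equal to one on $\{\bar u\ge\varepsilon\}$ and to zero on $\{\bar u\le3\varepsilon/4\}$. Write $\varphi_0:=\chi\varphi$, extended by zero, and $\varphi_1:=(1-\chi)\varphi$.

With $t=n^{-1/2}$, the average $\psi_0:=t^{-1}\int_0^t\varphi_0(\cdot+h)\,dh$ satisfies
$$\|\varphi_0-\psi_0\|+t\|\psi_0'\|\le2\sup_{|h|\le t}\|\varphi_0(\cdot+h)-\varphi_0\|\lesssim\omega(t)+t\le\gamma_n .$$
By (A.3), $\rho_n(\varphi_0)+\beta_n(\varphi_0)\lesssim\gamma_n$.

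The function $\varphi_1$ is twice continuously differentiable on $(0,1)$ and vanishes on $\{\bar u\ge\varepsilon\}$. Elsewhere, $\bar u|\varphi_1'|+\bar u^2|\varphi_1''|\lesssim s$. Let $\zeta$ be smooth, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Put
$$\psi_1(u):=\int_{1/2}^u\zeta(n\bar w)\varphi_1'(w)\,dw,\qquad S:=\sup_{1/(2n)\le\bar u\le\varepsilon}s(u).$$
The bound on $s'$ gives $S\lesssim n^{1/2}\gamma_n$. We have $\bar u|\psi_1'|+\bar u^2|\psi_1''|\lesssim S\,1\{\bar u\ge1/(2n)\}$, whence
$$\|\psi_1\|_*\lesssim S,\qquad \|(u(1-u)\psi_1')'\|\lesssim n^{1/2}S .$$
The second inequality in (A.2), with $w=1/\bar u$, gives $\|\varphi_1-\psi_1\|^2\lesssim\int_{\bar u\le1/n}s^2$. By (A.3), $\rho_n(\varphi_1)+\beta_n(\varphi_1)\lesssim\gamma_n$.

The minimax statement now follows from Proposition 2.1. $\square$

## Appendix C: Proof of Proposition 2.3

The sufficient conditions stated in part (i) follow from Proposition 2.2, from (A.3), and from $\|\varphi\|_*^2\le\int\bar u(\varphi')^2$.

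*Step 1: bias and remainder.* The sequence $n^{1/2}(D_n\varphi-\varphi)$ is bounded in $L^2$. Its inner product with each $P_k$ is $O(n^{-1/2})$. It therefore tends weakly to zero, and the first term of (A.5) is $o(n^{-1/2})$.

By Lemma A.1, $\alpha_n\lesssim n^{-1/2}\|\varphi\|_*$. In Lemma A.3 we can take $f_2$ bounded and $\|f_1\|$ arbitrarily small. Hence $\|R_n\|_2=o(n^{-1/2})$.

*Step 2: reduction to smooth functions.* For any $d\in H_0^1$, define $\Psi$ by (2.2). It remains to prove that
$$\Lambda_n(\varphi,d):=n^{1/2}\Big(L_n-\frac1n\sum_i\Psi(U_i)\Big)$$
tends to zero in $L^2$. This expression is bilinear. By Lemmas A.1 and A.2 and by (A.2), $\|\Lambda_n(\varphi,d)\|_2\le C\|\varphi\|_*\|d'\|$ with $C$ absolute. By density, we may assume that $d$ is smooth and supported in $\{\bar u\ge\epsilon\}$ for some $\epsilon>0$.

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is absolutely continuous with $\varphi_1'\in L^2$, and $\varphi_2=0$ on $\{\bar u\ge\epsilon/2\}$. For $\varphi_2$ we have $\Psi=0$, and Cauchy–Schwarz gives
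$$a(k)^2\le N\|\varphi_2\|^2\,\mathrm P[\bar U_{k:N}<\epsilon/2].$$
So all the $\Delta_k$ are $O(n^{1/2})$. By Hoeffding's inequality, those with $\bar u_k\ge3\epsilon/4$ are exponentially small. For the other $k$, $d(u_k)=0$ and $\mathrm P[d(U_{(k)})\ne0]$ is exponentially small. Hence $\Lambda_n(\varphi_2,d)\to0$ in $L^2$.

Since $\varphi_1$ is a $\|\cdot\|_*$-limit of smooth functions, we may also assume $\varphi\in C^\infty[0,1]$.

*Step 3: the smooth case.* Write $O_2$ for orders in $L^2$ norm, and let $Y_k:=U_{(k)}-u_k$. For $F\in C^2[0,1]$, Taylor's formula and (A.7) give
$$\frac1n\sum_i\Big(F(U_i)-\int F\Big)=\frac1N\sum_kF'(u_k)Y_k+O_2(n^{-1}). \tag{C.1}$$
Also $\Delta_k=\int\varphi'b_{N,k}=\varphi'(u_k)/N+O(n^{-2})$, uniformly in $k$. Thus
$$T_n-\mathrm ET_n=\frac1N\sum_k(\varphi'd')(u_k)Y_k+O_2(n^{-1}). \tag{C.2}$$

Put $h:=\varphi'd$ and $c_k:=\Delta_kd(u_k)$. If $c_k\neq0$, then $\kappa_k\asymp n$. We have
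$$V_k-1=1-\frac{\Gamma_k}{m_k}+\xi_k,\qquad \xi_k:=\frac{(\Gamma_k-m_k)^2}{m_k\Gamma_k}-\frac1{\Gamma_k},$$
where $\mathrm E\xi_k=0$ and $\|\xi_k\|_2\lesssim1/m_k$. By (A.8),
$$\sum_kc_k(V_k-1)=-\sum_{j=0}^n\tilde c_j(E_j-1)+O_2(n^{-2/3}),\qquad \tilde c_j:=\sum_{k:\,l_k\le j<r_k}\frac{c_k}{m_k}.$$
Let $n$ be large. If $\bar u_j<\epsilon/2$, then $\tilde c_j=h(u_j)=0$. Otherwise, $|q_k-q_j|\le1$ whenever $|k-j|=O(n^{1/3})$. The sum defining $\tilde c_j$ then has $2q_j+O(1)$ terms, each with $m_k=2q_j+O(1)$ and $c_k=h(u_j)/N+O(n^{-5/3})$. So $\tilde c_j=h(u_j)/N+O(n^{-4/3})$ uniformly in $j$.

Replacing $\tilde c_j$ by $h(u_j)/N$ thus costs $O_2(n^{-5/6})$. Condition on $\mathbf U$, use (A.6), and sum by parts, noting that $Y_0=Y_N=0$. This gives
$$\sum_kc_k(W_k-1)=-\sum_{j=0}^nh(u_j)(Y_{j+1}-Y_j)+O_2(n^{-2/3})=\frac1N\sum_kh'(u_k)Y_k+O_2(n^{-2/3}). \tag{C.3}$$
Since $\Psi'=h'+\varphi'd'$, equations (C.1)–(C.3) show that $\Lambda_n\to0$ in $L^2$. This proves the expansion.

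*Step 4: efficiency.* Return to general $\varphi$ and $g$ as in part (i). Let now $h\in C_c^\infty(0,1)$ have integral zero, so that $H:=\int_0^{\,\cdot}h$ has compact support. For small $t$, $g_t:=g(1+t\,h\circ G)$ belongs to $\mathcal F_v$ and has distribution function $G+tH\circ G$. Hence
$$\mathcal J(g_t)=-\int_0^1\varphi(u+tH(u))\,[d(1+th)]'(u)\,du .$$
Because $\varphi'$ is locally square-integrable, $t\mapsto\varphi(\cdot+tH)$ is differentiable in $L^2$ at zero, with derivative $\varphi'H$. Integration by parts gives
$$\frac{\partial}{\partial t}\mathcal J(g_t)\Big|_{t=0}=-\int\varphi'Hd'-\int\varphi\,(dh)'=\int h\,\Psi_g .$$
The scores $h\circ G$ form a linear space that is dense among the centered elements of $L^2(g)$. So $\Psi_g\circ G$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart [27], Lemma 25.23).

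*Step 5: part (ii).* Proposition 2.1(ii) forces $\rho_n(\varphi)=O(n^{-1/2})$. There are then functions $\psi_n\to\varphi$ in $L^2$ with $\sup_n\|\psi_n\|_*=:K<\infty$. By weak compactness in $L^2(t,1-t)$, $\varphi$ has a weak derivative there, and $t\int_t^{1-t}(\varphi')^2\le K^2$ for every $t\in(0,1/2)$. $\square$

## Appendix D: Proof of Proposition 2.4

We use Le Cam's discretization argument (compare Lemma 4.4 of Kreiss [20]). Suppose that events $A_n(\theta)$ satisfy $\mathrm P^{(n)}_{\vartheta;g}[A_n(\vartheta_n)]\to0$ along every local sequence. The ball of radius $Mn^{-1/2}$ about $\vartheta$ contains a bounded number of grid points. For large $M$, it contains $\hat\vartheta_\#$ with probability close to one. A union bound then gives $\mathrm P^{(n)}_{\vartheta;g}[A_n(\hat\vartheta_\#)]\to0$.

For the first claim, let $M_n\to\infty$ be arbitrary, and take
$$A_n(\theta):=\big\{|\widehat{\mathcal J}^{(n)}(\theta)-\mathcal J(g)|>M_n(\rho_n(\varphi)+\beta_n(\varphi))\big\}.$$
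By Proposition 2.1(i), $\mathrm P^{(n)}_{\vartheta_n;g}[A_n(\vartheta_n)]\to0$. Contiguity and the preceding paragraph give the claim.

For the second claim, it suffices in the same way to replace $\hat\vartheta_\#$ by a local sequence $\vartheta_n$. Put $F:=\Psi_g\circ G$ and
$$S_n(f,\theta):=n^{-1/2}\sum_i\Big(f(Z_i^{(n)}(\theta))-\int fg\Big).$$
By Proposition 2.3 and contiguity,
$$n^{1/2}\big(\widehat{\mathcal J}^{(n)}(\vartheta_n)-\mathcal J(g)\big)=S_n(F,\vartheta_n)+o_{\mathrm P}(1).$$

Next, $\int\Psi_g\varphi_g=0$. For $d\in C_c^\infty(0,1)$, integration by parts in (2.2) gives $\int\Psi d'=0$. By (A.2), this identity extends to all $d\in H_0^1$. So $F$ is orthogonal to $\varphi_g\circ G$ in $L^2(g)$.

It follows that $F$ is the $L^2(g)$ limit of functions $\chi_m\in C_c^\infty(\mathbb R)$ with the same orthogonality property. For them, that property reads $\int\chi_m'vg=0$. By (S), if $m=m(n)\to\infty$ slowly enough,
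$$S_n(\chi_m,\vartheta_n)-S_n(\chi_m,\vartheta)=o_{\mathrm P}(1).$$
The variable $S_n(F-\chi_m,\vartheta)$ tends to zero in mean square under $\mathrm P^{(n)}_{\vartheta;g}$. The variable $S_n(F-\chi_m,\vartheta_n)$ does so under $\mathrm P^{(n)}_{\vartheta_n;g}$, and is therefore $o_{\mathrm P}(1)$ by contiguity. Hence $S_n(F,\vartheta_n)=S_n(F,\vartheta)+o_{\mathrm P}(1)$. $\square$
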